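# A Converse to the Linear Bound for Containing Epidemics on Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programs for containing SIS epidemics on temporal networks optimize a linear upper bound on the infection probabilities. We prove a converse to this bound. Define the risk $\eta$ as the largest probability that a given node is a secondary case at a given time, when the epidemic starts either from the prescribed independent initial states or from any single node at any time. Put $\kappa=(1-\sqrt\eta)^{-30}$. On every temporal network, the exact infection probabilities are at least the linear bound computed with the transmission rates and the initial condition divided by $\kappa$ and the recovery rates multiplied by $\kappa$. The factor has no other dependence on the size, the degrees, the switching pattern, or the time horizon. Consequently, whenever the exact allocation problem has a solution of risk at most $\eta$, a rescaled version of the convex program of Ogura and Harada solves it up to the factor $\kappa$. The dependence on $\eta$ is optimal up to the constant 30: if this constant is replaced by any number below $1/2$, the inequality fails and the corresponding approximation problem is NP-hard.

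## I. INTRODUCTION

Most optimization methods for containing epidemics on networks replace the stochastic process with a deterministic model [2]. For the susceptible–infected–susceptible (SIS) process, the usual choice is a linear system that bounds the infection probabilities from above [3]. Preciado et al. [4] tuned this system on static networks by geometric programming. Ogura and Harada [1] treated empirical temporal networks and a wide class of finite-horizon performance measures. Somers and Manchester [5] studied sparse allocations on switching networks.

An upper bound guarantees that the computed allocation works. It does not tell us whether a much cheaper allocation would also work, and the solutions in [1] are accordingly presented as sub-optimal. Settling this question requires a lower bound.

The known estimates for general networks [6], [7] give additive errors for the nonlinear mean-field model. For example, Keliger and Ráth [7, Theorem 4.14] bound the error on a static network by $2\varepsilon t e^{2\Delta t}$, where $\varepsilon$ is the largest rate on an edge and $\Delta$ is the largest total rate into a node. Such estimates deteriorate with hubs and long horizons, and they do not control the small probabilities that containment aims for. Long-time comparisons with mean-field behavior are known on spread-out or high-dimensional lattices [8], [9]. For static percolation, Panis and Schapira [10] partially reversed the Simon–Lieb inequality, and Christoph et al. [11] located the threshold for large components in finite graphs at the inverse spectral radius. For general increasing events, suitably optimized first-moment bounds determine thresholds up to a logarithmic factor [12]. None of these results bounds the finite-time infection probabilities on an arbitrary temporal network from below by the linear system.

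We prove such a bound for the Markovian SIS process with independent initial states (Theorem III.1). Its only parameter is the *risk* $\eta<1$, the largest probability that a specified node is a secondary case (Definition II.1). Changing the rates and the initial condition by a factor that depends on $\eta$ alone, and equals $1+O(\sqrt\eta)$ for small $\eta$, turns the upper bound into a lower bound. It follows that convex programming competes with every allocation of risk at most $\eta$, up to this factor. We also show that, unless P = NP, no polynomial-time method improves the logarithm of the factor by more than an absolute constant multiple.

The proof uses three classical ideas: second moments of weighted path counts [13], [14], the continuity argument familiar from the lace expansion [15], and the Moore–Shannon inequality [16]. The new ingredient is a choice of path weights, indexed by nested families of intervals, for which the second moment is at most the first. No geometric assumption or triangle condition is needed.

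Section II describes the model and the allocation problem. Section III states the results, which are proved in Section IV. Section V gives examples.

### A. Mathematical Preliminaries

Inequalities between vectors are entrywise. A functional $J$ is *monotone* if $J(p)\le J(p')$ whenever $p(t)\le p'(t)$ for all $t$.

Suppose that finitely many edges $e$ are open independently with probabilities $\pi_e$, and let $P$ be the probability of an increasing event. By Russo's formula, $\partial P/\partial\pi_e$ is the probability that $e$ is pivotal. The Efron–Stein inequality therefore gives the Moore–Shannon inequality

$$P(1-P)\le\sum_e\pi_e(1-\pi_e)\frac{\partial P}{\partial\pi_e}.$$

Integrating along $d\pi_e/ds=-\pi_e(1-\pi_e)$ yields the following form.

**Lemma I.1 ([16]).** *If the odds $\pi_e/(1-\pi_e)$ of every edge are divided by $\theta\ge1$, then the odds of every increasing event are divided by at least $\theta$.*

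## II. PROBLEM SETTING

### A. SIS Model over Temporal Networks

A *temporal network* on the nodes $1,\dots,n$ is a piecewise-constant, right-continuous function $A(t)=[a_{ij}(t)]$ on $[0,T]$ with finitely many pieces. Its values are nonnegative matrices with zero diagonal. This includes the undirected, unweighted networks of [1].

An infected node $i$ recovers at rate $\delta_i>0$. An infected node $j$ transmits to node $i$ at rate $\beta_i a_{ij}(t)$, where $\beta_i>0$. The initial states are independent. We write $p_i(t)=p_i(t;\beta,\delta)$ for the probability that $i$ is infected at time $t$, and we allow any $p(0)\in[0,1]^n$.

We count a transmission even when its recipient is already infected. A node is a *secondary case* at time $t$ if it has received a transmission and has not recovered since. Let $g_i(t)$ be the probability that $i$ is a secondary case at time $t$. Let $g_{ij}(t,s)$ be the same probability for the process started at time $s$ with only $j$ infected. For a node that starts susceptible, these are ordinary infection probabilities.

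**Definition II.1.** The *risk* of $(\beta,\delta)$ is the supremum of the numbers $g_i(t)$ and $g_{ij}(t,s)$ over all nodes $i,j$, including $i=j$, and all $0\le s\le t\le T$.

The risk is always less than one, because the probability that no transmission occurs is bounded away from zero.

Let $B=\operatorname{diag}(\beta)$ and $D=\operatorname{diag}(\delta)$. The *linear bound* $\bar p(t;\beta,\delta)$ solves

$$\frac{d\bar p}{dt}=(BA(t)-D)\bar p,\qquad \bar p(0)=p(0).$$

Put $\bar g_i(t)=\bar p_i(t)-e^{-\delta_it}p_i(0)$. Define $\bar g_{ij}(t,s)$ in the same way from the solution that equals the $j$th unit vector at time $s$.

### B. Problem Formulation

Call $(\beta,\delta)$ *admissible* if it satisfies the box constraints $\underline\beta_i\le\beta_i\le\bar\beta_i$ and $\underline\delta_i\le\delta_i\le\bar\delta_i$, and the budget constraint

$$R(\beta,\delta)=\sum_{i=1}^n\bigl(\phi_i(\beta_i)+\psi_i(\delta_i)\bigr)\le\bar R.$$

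**Problem II.2 ([1]).** Given a monotone functional $J$ and a level $\bar J$, find an admissible pair with $J(p(\cdot;\beta,\delta))\le\bar J$.

The main theorem of [1] makes two assumptions. First, $J$ is a pointwise limit of expressions built from positive constants and finitely many values $p_i(t)$ by sums, products, positive powers, and maxima. Such a $J$ is monotone. Second, up to additive constants, $\phi_i$ is a posynomial in $\beta_i$ and $\psi_i$ is a posynomial in $\hat\delta-\delta_i$, for some $\hat\delta>\max_i\bar\delta_i$. The theorem shows that replacing $p$ with $\bar p$ gives a sufficient condition that is convex in the variables $\log\beta_i$ and $\log(\hat\delta-\delta_i)$.

We measure the quality of an approximation as follows.

**Definition II.3.** For $\kappa\ge1$, an admissible pair is a *$\kappa$-solution* if

$$J\bigl(\kappa^{-1}p(\cdot;\beta/\kappa,\kappa\delta)\bigr)\le\bar J.$$

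Thus, once its rates are improved by the factor $\kappa$, the allocation meets the specification up to a factor $\kappa$ in the probabilities. The improved rates need not be admissible. A $1$-solution is an exact solution.

## III. MAIN RESULTS

### A. A Two-Sided Bound

The following theorem is our main result.

**Theorem III.1.** *Consider any temporal network with independent initial states. Suppose that $(\beta,\delta)$ has risk at most $\eta<1$, and let*

$$\kappa=(1-\sqrt\eta)^{-30}.\tag{1}$$

*Then, for all $t\in[0,T]$,*

$$\kappa^{-1}\bar p(t;\beta/\kappa,\kappa\delta)\ \le\ p(t;\beta,\delta)\ \le\ \bar p(t;\beta,\delta).\tag{2}$$

*The same inequalities hold with $(p,\bar p)$ replaced by $(g_i,\bar g_i)$ or by $(g_{ij},\bar g_{ij})$.*

The upper bound is well known. The hypothesis concerns only the exact process: the theorem does not presuppose that the linear system stays small.

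### B. Near-Optimality of the Convex Certificate

Consider the feasibility problem

$$\text{find an admissible }(\beta,\delta)\text{ with }J\bigl(\kappa^{-1}\bar p(\cdot;\beta/\kappa,\kappa\delta)\bigr)\le\bar J.\tag{3}$$

Under the assumptions of [1], this problem is convex. Its performance constraint is that of [1] with initial condition $p(0)/\kappa$, with $\kappa\hat\delta$ in place of $\hat\delta$, and with the variables shifted by $\pm\log\kappa$. The convexity proof in [1] applies to any nonnegative $A(t)$ and $p(0)$.

**Corollary III.2.** *Let $J$ be monotone and let $\kappa$ be given by (1). Every solution of Problem II.2 with risk at most $\eta$ is feasible for (3). Every feasible point of (3) is a $\kappa$-solution.*

When the specification covers every possible index case, it bounds the risk by itself. We then obtain a cost guarantee against all allocations, with the specification met exactly.

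**Corollary III.3.** *Let the rates range over all positive numbers, with cost $\sum_i(c_i/\beta_i+d_i\delta_i)$, where $c_i,d_i>0$. Fix tolerances $0\le u_{ij}(t,s)\le\eta<1$. Let $R^{\mathrm{exact}}$ be the infimum cost subject to $g_{ij}(t,s)\le u_{ij}(t,s)$ for all $i,j$ and $s\le t$. Let $R^{\mathrm{lin}}$ be the infimum with $\bar g_{ij}$ in place of $g_{ij}$. The second problem is convex in $(\log\beta,\delta)$, its feasible points are feasible for the first, and, with $\kappa$ as in (1),*

$$R^{\mathrm{exact}}\le R^{\mathrm{lin}}\le\kappa^2R^{\mathrm{exact}}.$$

### C. Optimality of the Factor

We have not optimized the constant 30. The next theorem shows that $\log\kappa$ has the correct order throughout $0<\eta<1$.

**Theorem III.4.** *Fix $\eta\in(0,1)$, $1\le\kappa<(1-\sqrt\eta)^{-1/2}$, and $C\ge1$.*

*(a) The lower bound in (2), with this $\kappa$, fails for some static complete graph and some rates of risk at most $\eta$.*

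*(b) It is NP-hard to distinguish instances of Problem II.2 that have a solution from instances that have no $\kappa$-solution even with budget $C\bar R$. This holds for undirected, unweighted temporal networks with linear $J$, fixed recovery rates, and costs $\phi_i(\beta_i)=\bar\beta_i/\beta_i-1$, in which all rates within the box constraints have risk at most $\eta$.*

Letting $\eta\to1$ shows that, without a restriction on the risk, the problem is NP-hard for every constant $\kappa$.

## IV. PROOF

### A. A Percolation Inequality

We first work on a directed acyclic graph. Its vertices are a root $o$ and the pairs $(i,k)$ with $1\le i\le n$ and $0\le k\le K$. It has three kinds of edges:

- *seed* edges $o\to(i,0)$;
- *waiting* edges $(i,k)\to(i,k+1)$;
- *transmission* edges $(j,k)\to(i,k+1)$ for $j\ne i$.

Each edge $e$ is open independently with probability $\pi_e$. All paths are directed, and the weight of a path is $w(\gamma)=\prod_{e\in\gamma}\pi_e$. A path is *active* if it contains a transmission edge, and *idle* otherwise.

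For a set $\Gamma$ of paths, let $P(\Gamma)$ be the probability that some path in $\Gamma$ is open. Let $\Gamma_{xy}$ be the set of active paths from $x$ to $y$. Define $w_\kappa$ like $w$, with $\pi_e$ replaced by $\pi_e/\kappa$ on seed and transmission edges and by $\pi_e^\kappa$ on waiting edges. Note that $w_\kappa$ is nonincreasing in $\kappa$.

**Proposition IV.1.** *Suppose that $P(\Gamma_{xy})<\eta<1$ for all $x,y$, and let $\kappa$ be given by (1). Then every set $\Gamma$ of paths from $o$ to a fixed vertex $y\ne o$ satisfies*

$$P(\Gamma)\ge\sum_{\gamma\in\Gamma}w_\kappa(\gamma).$$

In the next two subsections we assume $\eta\le1/225$ and put

$$\sigma=2\sqrt\eta\le\frac2{15},\qquad \mu=\frac1{1-\sigma}.$$

### B. Path Weights

*Line* $i$ consists of the vertices $o,(i,0),\dots,(i,K)$. Partition $(i,0),\dots,(i,K)$ greedily into *cells*. Each cell starts at the first unassigned vertex and is the longest run whose internal waiting edges have total weight at least $1/2$. The singleton $\{o\}$ is also a cell, and it lies on every line. We have two facts.

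**(C1)** A path inside one cell has weight at least $1/2$.

**(C2)** If an idle path changes cell $l$ times, the product of $\pi_e$ over its waiting edges is at most $2^{1-l}$.

For (C2) with $l\ge1$, note that the path traverses $l-1$ complete cells together with their exit edges. Each such traversal has weight below $1/2$ by maximality.

Cut a path $\gamma$ at the edges that change cell. This divides its vertices into *visits* $0,\dots,N$, whose cells $c_0,\dots,c_N$ form its *itinerary*. An *interval* is a pair $I=[a,a']$ of integers with $0\le a<a'\le N$. Write $|I|=a'-a$, and let $\gamma_I$ be the subpath through visits $a,\dots,a'$. We call $I$

- *idle* if $\gamma_I$ is idle, that is, if $c_a,\dots,c_{a'}$ lie on one line;
- a *loop* if it is not idle, $c_a$ lies on the line of $c_{a'}$, and none of $c_{a+1},\dots,c_{a'-1}$ does;
- *ordinary* otherwise.

Set

$$\omega(I)=\begin{cases}\sigma\,2^{1-|I|}&\text{if $I$ is idle},\\ 2\sigma&\text{if $I$ is a loop},\\ \sigma^2&\text{if $I$ is ordinary}.\end{cases}$$

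Two intervals are *non-overlapping* if one ends no later than the other begins. A finite multiset of intervals is *laminar* if any two members are nested or non-overlapping. Define

$$b(\gamma)=\mu^{N+1}\sum_{\mathcal L}\ \prod_{I\in\mathcal L}\mu^2\omega(I),\tag{4}$$

where $\mathcal L$ runs over all laminar multisets, including the empty one. The number $b(\gamma)$ depends only on the itinerary of $\gamma$.

**Lemma IV.2.** *We have $1\le b(\gamma)\le e^{15\sqrt\eta\,(N+1)}$. Moreover,*

$$b(\gamma)=\sum_{\mathcal A}\mu^{\nu(\mathcal A)}\prod_{I\in\mathcal A}\omega(I)\,b(\gamma_I).\tag{5}$$

*Here $\mathcal A$ runs over all sets of pairwise non-overlapping intervals, and $\nu(\mathcal A)$ counts the positions in $\{0,\dots,N\}$ that lie strictly inside no member of $\mathcal A$.*

*Proof.* The empty multiset gives the lower bound. For the upper bound, split $\mathcal L$ into its ordinary members and the others.

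Encode the ordinary members by writing, at each position, a closing bracket for every member that ends there and then an opening bracket for every member that begins there. By laminarity, matching the brackets recovers the multiset. The multiset is therefore determined by $2N$ nonnegative integers, the numbers of brackets of each kind at each position. Giving each bracket the weight $\mu\sigma$, we see that the ordinary members contribute at most $(1-\mu\sigma)^{-2N}$.

Now fix a right endpoint $a'$. If the edge entering visit $a'$ is a transmission edge, then no idle interval and at most one loop ends at $a'$. Otherwise no loop ends there, and the idle intervals ending there have total weight at most $\sigma\sum_{l\ge1}2^{1-l}$. In both cases the total weight is at most $2\sigma$. Summing over arbitrary multisets of these intervals gives at most $(1-2\mu^2\sigma)^{-N}$.

Hence $b(\gamma)\le\Lambda^{N+1}$, where

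$$\Lambda=\mu(1-\mu\sigma)^{-2}(1-2\mu^2\sigma)^{-1}.$$

The function $\log\Lambda$ is a power series in $\sigma$ with nonnegative coefficients and no constant term. At $\sigma=2/15$ we have $\Lambda=32955/13189<e$. Convexity gives $\log\Lambda\le15\sigma/2=15\sqrt\eta$.

To prove (5), let $\mathcal A$ be the set of maximal members of $\mathcal L$ and remove one copy of each. What remains inside each $I\in\mathcal A$ is an arbitrary laminar multiset for $\gamma_I$. Summing over it gives $\mu^{-|I|-1}b(\gamma_I)$. The total exponent of $\mu$ is then $N+1-\sum_{I\in\mathcal A}(|I|-1)=\nu(\mathcal A)$. ∎

### C. The Second Moment

**Lemma IV.3.** *Suppose that*

$$\sum_{\alpha\in\Gamma_{xy}}\frac{w(\alpha)}{b(\alpha)}\le\eta\qquad\text{for all }x,y.\tag{6}$$

*Then every set $\Gamma$ of paths with common endpoints satisfies $P(\Gamma)\ge\sum_{\gamma\in\Gamma}w(\gamma)/b(\gamma)$.*

*Proof.* Discard all paths of weight zero. We may assume that $\Gamma$ is nonempty. Put

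$$Z=\sum_{\gamma\in\Gamma}\frac{\mathbf 1\{\gamma\text{ is open}\}}{b(\gamma)}.$$

Since $P(\Gamma)\ge(\mathbb EZ)^2/\mathbb EZ^2$, it suffices to show that $\mathbb EZ^2\le\mathbb EZ$.

*Step 1: symmetrization.* Two paths $\gamma,\gamma'\in\Gamma$ pass through their common vertices in the same order. Between consecutive common vertices, they either share one edge or follow distinct, internally disjoint subpaths $\alpha\subset\gamma$ and $\alpha'\subset\gamma'$. In the second case we call $(\alpha,\alpha')$ a *bubble*. At least one side of a bubble is active, since at most one idle path joins two given vertices. The probability that both $\gamma$ and $\gamma'$ are open is $w(\gamma)\prod w(\alpha')$, with the product over the bubbles.

Let $f(\alpha)=b(\alpha)$ for active $\alpha$ and $f(\alpha)=w(\alpha)/\sigma$ for idle $\alpha$. Define $\rho(\gamma,\gamma')=\prod f(\alpha)/f(\alpha')$, again over the bubbles. Since $\rho(\gamma,\gamma')\rho(\gamma',\gamma)=1$,

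$$\frac1{b(\gamma)b(\gamma')}\le\frac12\left(\frac{\rho(\gamma,\gamma')}{b(\gamma)^2}+\frac{\rho(\gamma',\gamma)}{b(\gamma')^2}\right).$$

By symmetry,

$$\mathbb EZ^2\le\sum_{\gamma\in\Gamma}\frac{w(\gamma)}{b(\gamma)^2}S(\gamma),\qquad S(\gamma)=\sum_{\gamma'\in\Gamma}\ \prod_{\text{bubbles}}\frac{f(\alpha)w(\alpha')}{f(\alpha')}.$$

It remains to prove that $S(\gamma)\le b(\gamma)$.

*Step 2: one bubble.* Fix $\gamma$. For $a\le a'$, let $W(a,a')$ be the sum of $f(\alpha)w(\alpha')/f(\alpha')$ over all possible bubbles for which $\alpha\subset\gamma$ begins in visit $a$ and ends in visit $a'$. We claim that

$$W(a,a)\le\sigma,\qquad W(a,a')\le\omega(I)\,b(\gamma_I)\quad\text{for }I=[a,a'],\ a<a'.\tag{7}$$

First consider bubbles with $\alpha'$ active, running from $x$ to $y$. Extend $\alpha'$ by waiting edges to a path $\hat\alpha$ from the first vertex of $c_a$ to the last vertex of $c_{a'}$. The itinerary is unchanged, so $b(\hat\alpha)=b(\alpha')$. By (C1), $w(\alpha')\le4w(\hat\alpha)$.

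Given $\gamma$, $a$, and $a'$, the path $\hat\alpha$ determines the bubble. If $c_a=\{o\}$, then $x=o$. Otherwise one of $\alpha,\alpha'$ leaves $x$ by a transmission edge. So $x$ is the earlier of the last vertex of visit $a$ and the tail of the first transmission edge of $\hat\alpha$. Likewise, $y$ is the later of the first vertex of visit $a'$ and the head of the last transmission edge of $\hat\alpha$. Therefore (6) gives

$$\sum_{\text{bubbles with }\alpha'\text{ active}}\frac{w(\alpha')}{f(\alpha')}\le4\eta=\sigma^2.\tag{8}$$

Next consider bubbles with $\alpha'$ idle. Then $\alpha'$ contains every vertex of its line between $x$ and $y$. So $\alpha$ leaves that line at $x$ and first returns to it at $y$. Thus $[a,a']$ is a loop, $x$ is the last vertex of visit $a$, and $y$ is the first vertex of visit $a'$. There is at most one such bubble, and it contributes $\sigma b(\alpha)$.

We can now check (7).

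- If $a=a'$, then $\alpha$ is idle and $f(\alpha)\le1/\sigma$. So (8) gives $W(a,a)\le\sigma$.
- If $I$ is idle, then $f(\alpha)\le2^{1-|I|}/\sigma$ by (C2). So $W(a,a')\le\omega(I)\le\omega(I)b(\gamma_I)$.
- Otherwise $f(\alpha)=b(\gamma_I)$. We obtain $W(a,a')\le\sigma^2b(\gamma_I)$ if $I$ is ordinary, and $W(a,a')\le(\sigma^2+\sigma)b(\gamma_I)\le2\sigma b(\gamma_I)$ if $I$ is a loop.

*Step 3: all bubbles.* The path $\gamma'$ is determined by its bubbles, whose sides $\alpha$ are edge-disjoint subpaths of $\gamma$. Hence the bubbles with $a<a'$ give distinct, pairwise non-overlapping intervals, which form a set $\mathcal A$. Every other bubble lies in a single visit $a$ that is strictly inside no member of $\mathcal A$. The sum over all sets of bubbles in one such visit is at most $\sum_{l\ge0}W(a,a)^l\le\mu$. By (7) and (5),

$$S(\gamma)\le\sum_{\mathcal A}\mu^{\nu(\mathcal A)}\prod_{I\in\mathcal A}\omega(I)b(\gamma_I)=b(\gamma).\qquad∎$$

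### D. Proof of the Two-Sided Bound

*Proof of Proposition IV.1.* First let $\eta\le1/225$. To verify (6), multiply the probabilities of all transmission edges by $\lambda\in[0,1]$. This changes neither the cells nor $b$. Let $F(\lambda)$ be the maximum over $x,y$ of the left side of (6) in the modified model. Then $F$ is continuous and $F(0)=0$.

If $F(\lambda)\le\eta$, apply Lemma IV.3 in the modified model to each $\Gamma_{xy}$. Connection probabilities increase with $\lambda$, so

$$F(\lambda)\le\max_{x,y}P(\Gamma_{xy})<\eta.$$

Thus $F$ never takes the value $\eta$. Hence $F(1)<\eta$, and Lemma IV.3 applies to the original model.

Let $\gamma$ be a path from $o$ to $y$ with $m$ transmission edges. Let $v$ be the product of $\pi_e$ over its waiting edges, which we may assume is positive. Applying (C2) to its $m+1$ maximal idle pieces gives

$$N+1\le2(m+1)+\log_2(1/v).$$

Put $\kappa_0=e^{30\sqrt\eta}$. Since $15\sqrt\eta/\log2\le30\sqrt\eta\le\kappa_0-1$, Lemma IV.2 gives $b(\gamma)\le\kappa_0^{m+1}v^{1-\kappa_0}$. This says that $w(\gamma)/b(\gamma)\ge w_{\kappa_0}(\gamma)$. The proposition therefore holds with $\kappa_0$, and $\kappa_0\le(1-\sqrt\eta)^{-30}$.

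Now let $\eta>1/225$ and put $\theta=224\eta/(1-\eta)>1$. Replace every $\pi_e$ by

$$\pi_e'=\frac{\pi_e}{\pi_e+\theta(1-\pi_e)}\le\pi_e.$$

By Lemma I.1, all the probabilities $P(\Gamma_{xy})$ fall below $1/225$. So the first case applies to the new model with $\kappa_0=e^2$. Clearly $\pi'_e\ge\pi_e/\theta$, and Bernoulli's inequality gives $\pi_e'\ge\pi_e^\theta$. Hence, in the original model,

$$P(\Gamma)\ge\sum_{\gamma\in\Gamma}w_{\theta e^2}(\gamma).$$

It remains to check that $\theta e^2\le(1-\zeta)^{-30}$ for $\zeta=\sqrt\eta\ge1/15$. This holds at $\zeta=1/15$, where $\theta=1$. For larger $\zeta$, the logarithmic derivatives satisfy

$$\frac{2}{\zeta(1-\zeta^2)}\le\frac{30}{1-\zeta}.\qquad∎$$

*Proof of Theorem III.1.* Shortening the horizon does not increase the risk, so we may assume $t=T>0$. Put $h=T/K$ with $K$ large. Give the seed, waiting, and transmission edges the probabilities $p_i(0)$, $e^{-h\delta_i}$, and $h\beta_ia_{ij}(kh)$, respectively.

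Fix a starting vertex. Label a vertex 2 if it is reached by an open active path, 1 if it is reached only by an open idle path, and 0 otherwise. The labels of successive layers form a Markov chain on $\{0,1,2\}^n$. Its transition matrices are $\mathrm{Id}+hQ(kh)+O(h^2)$, where $Q(t)$ is the generator of the SIS process with secondary cases labeled 2. Since $Q$ has finitely many pieces, the transition probabilities converge to those of the SIS process, uniformly in the initial and final times.

Fix $\eta'\in(\eta,1)$. For large $K$ we then have $P(\Gamma_{xy})<\eta'$ for all $x,y$. Let $\Gamma$ be the set of all paths from $o$ to $(i,K)$. Then $P(\Gamma)\to p_i(T)$. For any fixed $\kappa'\ge1$, with the matrix product ordered in time,

$$\sum_{\gamma\in\Gamma}w_{\kappa'}(\gamma)=\frac1{\kappa'}\Bigl[\prod_{k=0}^{K-1}\Bigl(e^{-h\kappa'D}+\frac h{\kappa'}BA(kh)\Bigr)p(0)\Bigr]_i\longrightarrow\frac{\bar p_i(T;\beta/\kappa',\kappa'\delta)}{\kappa'}.\tag{9}$$

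Apply Proposition IV.1 with $\eta'$, let $K\to\infty$, and then let $\eta'\downarrow\eta$. This proves the lower bound in (2). The union bound and (9) with $\kappa'=1$ give the upper bound.

Removing the unique idle path from $\Gamma$ proves the statement for $g_i$. The statement for $g_{ij}$ follows by applying it on $[s,T]$ with only $j$ initially infected, where the risk is again at most $\eta$. ∎

*Proof of Corollary III.2.* The first claim follows from the lower bound in (2) and the monotonicity of $J$. The second follows from the upper bound, which holds for all rates, applied to $(\beta/\kappa,\kappa\delta)$. ∎

*Proof of Corollary III.3.* As in (9), $\bar g_{ij}$ is a limit of sums of weights of active paths. Each nonzero weight is the exponential of an affine function of $(\log\beta,\delta)$. This gives convexity of the constraints, and the cost is convex in the same variables. Since $g_{ij}\le\bar g_{ij}$, we have $R^{\mathrm{exact}}\le R^{\mathrm{lin}}$.

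Now let $(\beta,\delta)$ be feasible for the exact problem. Taking $p(0)=0$, its risk is at most $\eta$. Every active path contains a transmission edge, so Theorem III.1 gives

$$\bar g_{ij}(t,s;\beta/\kappa^2,\kappa\delta)\le\kappa^{-1}\bar g_{ij}(t,s;\beta/\kappa,\kappa\delta)\le g_{ij}(t,s;\beta,\delta)\le u_{ij}(t,s).$$

The pair $(\beta/\kappa^2,\kappa\delta)$ costs at most $\kappa^2$ times as much as $(\beta,\delta)$. ∎

### E. Proof of Optimality

Let $\eta$, $\kappa$, and $C$ be as in Theorem III.4. Fix rational numbers $r_1$ and $r$ with

$$\kappa^2<r_1<r<(1-\sqrt\eta)^{-1}.$$

**Lemma IV.4.** *For all sufficiently large $M$, the following holds. On any undirected, unweighted temporal network with degrees at most $M$ and one initially infected node, rates $\delta_i=1$ and $\beta_i\le r/M$ have risk at most $\eta$.*

*Proof.* A branching process with birth rate $r$ and death rate 1 survives forever with probability $1-1/r<\sqrt\eta$. Choose $H$ so that it survives to time $H$ with probability at most $\sqrt\eta$.

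Suppose that $t-s>2H$. In the graphical construction of the process [17], an infection path from $(j,s)$ to $(i,t)$ contains a path from $(j,s)$ to time $s+H$ and a path from time $t-H$ to $(i,t)$. The existence events for these two paths are independent. The forward and backward explorations are both dominated by the branching process. Hence $g_{ij}(t,s)\le\eta$.

Suppose that $t-s\le2H$. Every entry of a product of $m$ adjacency matrices is at most $M^{m-1}$. Therefore

$$g_{ij}(t,s)\le\bar g_{ij}(t,s)\le\sum_{m\ge1}\frac{(2H)^m}{m!}\Bigl(\frac rM\Bigr)^mM^{m-1}\le\frac{e^{2Hr}}M,$$

which is at most $\eta$ for large $M$. ∎

**Lemma IV.5.** *Consider a clique of $M$ nodes with recovery rates $\kappa$ and transmission rates $\beta_i/\kappa$, where $\beta_i\le r/M$ and $\sum_i\beta_i\ge r_1$. For large $M$, an infection present at time 0 survives to time $M^3$ with probability at least a constant $c>0$ that depends only on $\kappa$ and $r_1$.*

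*Proof.* Choose $z>1$ with $z\kappa^2<r_1$, and put $M'=\lfloor M(r_1-z\kappa^2)/r\rfloor$. Let $X$ be the number of infected nodes. While $X\le M'$, it increases at rate at least $X(r_1-M'r/M)/\kappa\ge z\kappa X$ and decreases at rate $\kappa X$.

The drift of $z^{-\min(X,M')}$ is thus nonpositive unless $X=M'$, where it equals $\kappa M'(z-1)z^{-M'}$. The probability of extinction by time $M^3$ is therefore at most

$$z^{-1}+M^3\kappa M'(z-1)z^{-M'}=z^{-1}+o(1).\qquad∎$$

*Proof of Theorem III.4.* For (a), take the complete graph on $M$ nodes with $\beta_i=r/M$, $\delta_i=1$, and one initially infected node. For large $M$, Lemma IV.4 bounds the risk by $\eta$ on every horizon. However,

$$\sum_i\bar p_i(t;\beta/\kappa,\kappa\delta)=\exp\Bigl(\Bigl(\frac{r(M-1)}{\kappa M}-\kappa\Bigr)t\Bigr)\longrightarrow\infty\quad\text{as }t\to\infty,$$

whereas $p_i(t)\le1$.

For (b), put $G=C(2r-1)/(1-r_1/r)$. We use the following consequence of [18]. For every constant $G$ there is a $k$ such that, given a $k$-uniform hypergraph and an integer $\tau$, it is NP-hard to distinguish the existence of a vertex cover of size at most $\tau$ from the absence of one of size at most $G\tau$.

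*Construction.* Let the hypergraph have vertices $1,\dots,q$ and edge set $\mathcal E$. Let $M$ be $q+|\mathcal E|$ plus a sufficiently large constant. Take disjoint blocks $V_0,\dots,V_q$ of $M$ nodes each. Fix $\delta_i=1$ at no cost. Fix $\beta_i=\bar\beta_i=r/M$ on $V_0$, and allow $1/(2M)\le\beta_i\le r/M$ elsewhere. One node of $V_0$ is initially infected, and $V_0$ is a clique at all times.

The hyperedges are tested one after another. The test of $e=\{v_1,\dots,v_k\}$ begins with a pause of length $M$. Then, with $v_0=0$, the following two phases take place for $l=1,\dots,k$:

1. For one unit of time, a perfect matching joins $V_{v_{l-1}}$ to $V_{v_l}$.
2. For $M$ units of time, $V_{v_l}$ is a clique.

There are no other edges. Let $t_e$ be the time at which the test of $e$ ends, and let $V_e=V_{v_k}$ be its last block. Set

$$J(p)=\sum_{e\in\mathcal E}\sum_{i\in V_e}p_i(t_e),\qquad \bar J=M^{-k-1},\qquad \bar R=\tau(2r-1)M.$$

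The instance has polynomial size and horizon at most $M^3$. All degrees are at most $M$, so Lemma IV.4 gives the required bound on the risk.

*A small cover gives a solution.* Given a cover of size at most $\tau$, put $\beta_i=1/(2M)$ on its blocks and $\beta_i=r/M$ elsewhere. The cost is at most $\bar R$.

After the pause in a test, its $k$ blocks are free of infection except with probability $kMe^{-M}$. One of these blocks belongs to the cover. By the linear bound, that block is free of infection at the end of its clique phase except with probability $Me^{-M/2}$. If neither exception occurs, then $V_e$ is free of infection at time $t_e$. Hence

$$J(p)\le|\mathcal E|(k+1)M^2e^{-M/2}\le\bar J.$$

*A $\kappa$-solution gives a small cover.* Let $\beta$ be a $\kappa$-solution of cost at most $C\bar R$, and put $U=\{v:\sum_{i\in V_v}\beta_i<r_1\}$. Since $\phi_i(\beta_i)\ge1-M\beta_i/r$, each block indexed by $U$ costs more than $M(1-r_1/r)$. Thus $|U|\le G\tau$.

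Suppose that some hyperedge $e$ misses $U$, and run the process with rates $(\beta/\kappa,\kappa\delta)$. Additional edges can only help the infection. So, by Lemma IV.5, $V_0$ is still infected at the end of the pause in the test of $e$ with probability at least $c$. Each matching phase passes the infection to the next block with conditional probability at least

$$e^{-2\kappa}\bigl(1-e^{-1/(2\kappa M)}\bigr)\ge c'/M,$$

where $c'>0$ depends only on $\kappa$. Each clique phase retains it with conditional probability at least $c$. By the Markov property,

$$J\bigl(\kappa^{-1}p(\cdot;\beta/\kappa,\kappa\delta)\bigr)\ge\kappa^{-1}c^{k+1}(c'/M)^k>\bar J$$

for large $M$. This is a contradiction, so $U$ is a vertex cover of size at most $G\tau$. ∎

## V. EXAMPLES

The risk can be bounded from network data, since $g_i\le\bar g_i$ and $g_{ij}\le\bar g_{ij}$. It can also be bounded through the size of outbreaks.

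**Example V.1.** Let $a_{ij}(t)\le1$. Suppose that the expected number of infected nodes never exceeds $\chi$ for any of the initial conditions in Definition II.1. Then node $i$ receives transmissions at expected rate at most $\beta_i\chi$. A transmission at time $t'$ is followed by no recovery up to time $t$ with probability $e^{-\delta_i(t-t')}$. Integrating over $t'$ shows that the risk is at most $\chi\max_i(\beta_i/\delta_i)$.

For instance, take one index case, $\delta_i=1$, and $\beta_i\le r/M$ with $r>1$. Let days of length $\ell$, with arbitrary undirected contacts of degree at most $M$, alternate with contact-free nights of length at least $(r-1)\ell$. Then $\chi\le e^{(r-1)\ell}$. For fixed $r$ and $\ell$, inequality (2) holds with $\kappa=1+O(M^{-1/2})$ over any number of days, although each day may be supercritical. An additive estimate of order $te^{2rt}/M$ becomes vacuous after a time of order $\log M$.

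**Example V.2.** The terms with $i=j$ cannot be dropped from Definition II.1. Take a static star with $M$ leaves, $\delta_i=1$, $\beta_i=M^{-1/4}$, and one initially infected leaf. A leaf is a secondary case with probability at most $M^{-1/4}$. An infected leaf transmits before recovering with probability at most $M^{-1/4}$. Hence all $g_i$, and all $g_{ij}$ with $i\ne j$, are at most $M^{-1/4}$.

Nevertheless, $\bar p(t;\beta/\kappa,\kappa\delta)$ grows at the exponential rate $M^{1/4}/\kappa-\kappa$. So (2) fails on long horizons for every fixed $\kappa$ once $M$ is large. The large risk in this network comes entirely from infection returning to the hub.

## VI. CONCLUSIONS

For the SIS process with independent initial states on any temporal network, the linear upper bound becomes a lower bound after a change of parameters that depends only on the risk $\eta$. The convex approach of Ogura and Harada is therefore within the factor $(1-\sqrt\eta)^{-30}$ of every allocation of risk at most $\eta$, in the sense of Definition II.3. A factor of this form is unavoidable both for the inequality and, unless P = NP, for polynomial-time algorithms. With the present constant, the bound is numerically informative only for small risk. The best exponent lies between $1/2$ and $30$, and determining it remains open.
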